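# The Minimax Revenue Cost of Comparing a Family of Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller wants to compare many prespecified assortments with a control while forgoing little revenue. Under multinomial logit demand with $N$ products, Zuo and Qin (2025) show that regret times squared estimation error can be made of order $N$, up to logarithmic factors. They also prove a constant lower bound for two products. We determine this quantity up to universal constants for every family of target assortments, once the regret budget covers a pilot and the ordinary cost of learning. The answer is the family's *majority number*: the largest number of targets that can simultaneously draw half of their choices from disjoint groups of products. The same number gives the worst-case coefficient in their inverse-budget variance law. It is at most twice the rank of the target incidence matrix over any field. For a factorial family of $N$ assortments, one pilot reduces the cost coefficient to order $\log N$, while every fixed experimental schedule pays order $N$.

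## 1. Introduction

### 1.1. Overview of the problem

Assortment experiments often evaluate many overlapping displays. A hotel platform may want to know the revenue from showing the first one, two, or up to $N$ hotels in a ranking. A retailer may compare $N$ displays from a factorial plan, each containing about half of its $N$ products. Every customer sent to an inferior display costs revenue, so the seller needs to know how this cost grows with the list of comparisons.

Two counts suggest an answer. A direct test needs separate traffic for each target assortment. Fitting a multinomial logit (MNL) model needs information about each product. In both examples there are $N$ targets and $N$ products, and both counts suggest a cost of order $N/\varepsilon^2$ for error $\varepsilon$. The balanced singleton schedule of Zuo and Qin (2025) has this guarantee for all target families, up to logarithmic factors.

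We ask how far that guarantee can be improved for a given family. For small $\varepsilon$ and attractions at most one, the worst-case cost in both examples is of order $(\log N)/\varepsilon^2$. For $N$ single-product displays, it is of order $N/\varepsilon^2$. One combinatorial parameter accounts for these cases and for every other family compared with a control.

### 1.2. Related Literature

Simchi-Levi and Wang (2025) establish the inverse-square tradeoff between regret and estimation error in multi-armed bandits. Zuo and Qin (2025), the closest work to ours, bring this question to assortment optimization. At a fixed instance where inference is costly, their oracle variance at per-offer budget $\eta$ behaves as $L/\eta$, where $L$ solves a projected design problem. Their minimax analysis holds the catalog fixed and matches the powers of the horizon on a two-product benchmark. We determine how large $L$ can be, and the minimax tradeoff itself, as functions of the target family.

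Ma, Cai, and Wei (2026) give regret–inference bounds for linear functionals in bandits with Gaussian rewards. Their lower bounds average over perturbations that are costly to observe. We use the same averaging step. Our task is to find the largest such collection under MNL substitution and to prove a matching upper bound.

Classical design theory bounds the optimal prediction variance by the parameter dimension (Kiefer and Wolfowitz 1960). Lee and Oh (2026) develop optimal design methods for MNL models. Our design bound replaces the dimension by a quantity that can be exponentially smaller. Yu, Ma, and Zhao (2026) and Ahmadnejadsaein, Bennouna, and El Housni (2026) economize on a different resource, the number of distinct assortments tested.

Chierichetti et al. (2026) learn an MNL model uniformly on all subsets. For constant accuracy and unrestricted attractions, they show that $\Theta(N\log N)$ adaptive observations are needed and that nonadaptive methods need $\Omega(N^2\log N)$. We study prescribed subfamilies, for which the gap between fixed and adaptive designs can be exponential even with bounded attractions.

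Related parameters govern sparsification. These include triangular rank (Newman and Rabinovich 2010) and non-redundancy and chain length (Lagerkvist and Wahlström 2020, Brakensiek and Guruswami 2025). The doubling weights and the charging argument in Proposition 1 follow that literature. Sets with disjoint major subsets are called sparse families in harmonic analysis (Lerner and Nazarov 2019). Our upper bound also uses a change of density in the style of Maurey (1974) and Pisier (1986), and we prove the finite version that we need.

### 1.3. Contributions

The paper makes three contributions.

First, we determine *the worst-case oracle cost of a target family*. Theorem 1 shows that every demand instance admits an allocation over the targets whose variance constant is at most a universal multiple of the majority number. Theorem 2 gives a matching lower bound at every budget, even when all feasible assortments may be offered.

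Second, we establish *the minimax frontier under unknown demand*. Theorem 3 attains the design bound with one pilot, whose cost is included. Theorem 4 bounds all adaptive policies from below. Corollary 1 combines them without a logarithmic gap.

Third, we measure *the value of adapting the experiment*. Theorem 5 gives a family on which every fixed schedule pays order $N$ although the optimum is of order $\log N$. When unions of targets are feasible, Theorem 6 removes both the pilot and the bound on attractions.

## 2. Online Assortment Experimentation

### 2.1. The MNL Environment

The products are $[N]=\{1,\dots,N\}$, and $0$ denotes no purchase. The feasible family $\mathcal S$ is downward closed and contains every singleton. For a vector $u$, write $u(S)=\sum_{j\in S}u_j$. The unknown attractions satisfy $v\in(0,b]^N$ for a known integer $b\ge1$, and $v_0=1$. The usual normalization in MNL bandits is $b=1$.

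In round $t\le T$, the seller offers $S_t\in\mathcal S$, possibly using past data and randomization. Given the past and $S_t=S$, the choice $Y_t$ has law
$$
p_v(j\mid S)=v_j/W_S,\qquad j\in S\cup\{0\},\qquad W_S=1+v(S).
$$
For $G\subseteq[N]$, put $p_v(G\mid S)=v(G\cap S)/W_S$. Moments under this law are written $\mathbb E_S$, $\operatorname{Var}_S$, and $\operatorname{Cov}_S$.

Revenues $r\in[0,1]^N$ are known, and $r_0=0$. Let $R_v(S)=\mathbb E_S r_Y$ and $R^\star=\max_{S\in\mathcal S}R_v(S)$. The opportunity cost of $S$ is $d_S=R^\star-R_v(S)$.

### 2.2. Inferential Targets and Criteria

The target family $\mathcal A\subseteq\mathcal S$ consists of at least two nonempty assortments, and $K=\max_{A\in\mathcal A}|A|$. Each comparison $k=(A,A')$ in a set $\mathcal K\subseteq\mathcal A\times\mathcal A$ defines a contrast $\Delta_k(v)=R_v(A)-R_v(A')$.

**Assumption 1 (Common control).** *There is $A_0\in\mathcal A$ such that $(A,A_0)\in\mathcal K$ for every other $A\in\mathcal A$.*

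This covers all-pairs comparisons and the joint experiments of Zuo and Qin (2025). We maintain it throughout, although only the lower bounds use it. We adopt their worst-case criteria for a policy and an estimator:
$$
\mathcal R_T=\sup_{v\in(0,b]^N}\mathbb E_v\sum_{t=1}^T d_{S_t},
\qquad
\mathcal E_T=\sup_{v\in(0,b]^N}\max_{k\in\mathcal K}\mathbb E_v\bigl|\widehat\Delta_k-\Delta_k(v)\bigr|.
$$
The symbols $c$ and $C$ denote positive universal constants. In particular, they do not depend on $N$, $K$, $b$, $\mathcal S$, or $\mathcal A$.

### 2.3. The Majority Number

**Definition 1 (Majority number).** The number $\nu_b=\nu_b(\mathcal A)$ is the largest $m$ for which there are weights $w\in\{0,1,\dots,b\}^N$, targets $A_1,\dots,A_m\in\mathcal A$, and pairwise disjoint groups $G_i\subseteq A_i$ such that
$$
w(G_i)>w(A_i\setminus G_i),\qquad i=1,\dots,m. \tag{1}
$$

Because the weights are integers, (1) says that $p_w(G_i\mid A_i)\ge1/2$. Each group then matters for one target, and a customer can buy from only one group. For $b=1$, we delete any products we wish and count the targets that can be assigned disjoint strict majorities of their remaining products.

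The *chain length* $\ell=\ell(\mathcal A)$ is the length of the longest sequence of targets in which each contains a product absent from all earlier ones.

**Proposition 1 (Comparison with chain length and rank).** *We have $1\le\nu_b\le\min\{N,|\mathcal A|,2\ell\}$, and $\nu_b\ge\ell$ if $b\ge2^{\ell-1}$. Moreover, $\ell$ is at most the rank of the target–product incidence matrix over any field.*

*Proof.* See Appendix A. ∎

Table 1 gives examples, verified in the same appendix. For the *factorial family*, let $N=2^J-1$ and label products by the nonzero vectors of $\mathbb F_2^J$. Each nonzero $a\in\mathbb F_2^J$ defines the target $\{j:\langle a,j\rangle=1\}$. There are $N$ targets, each of size $K=2^{J-1}$.

**Table 1.** Majority numbers for $b=1$.

| Target family | Number of targets | $\nu_1$ |
|---|---|---|
| Singletons | $N$ | $N$ |
| Remove at most $s<K$ of $K$ products | $\sum_{i\le s}\binom Ki$ | between $s+1$ and $2(s+1)$ |
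| Prefixes of a ranking of $K$ products | $K$ | $\lfloor\log_2(K+1)\rfloor$ |
| Factorial family | $2^J-1$ | between $J$ and $2J$ |

## 3. The Worst-Case Oracle Frontier

### 3.1. Revenue Cost and Local Variance

Fix $(v,r)$. In log-attraction coordinates, let $\mathcal I_S$ be the Fisher information of offer $S$, and let $g_S$ be the gradient of $R_v(S)$. For $x,x'\in\mathbb R^N$, extended by $x_0=x'_0=0$,
$$
x^\top\mathcal I_Sx'=\operatorname{Cov}_S(x_Y,x'_Y),\qquad g_S^\top x=\operatorname{Cov}_S(r_Y,x_Y). \tag{2}
$$
An allocation $q$ is a probability vector on $\mathcal S$, with information $M(q)=\sum_Sq_S\mathcal I_S$. We set $g^\top M^\dagger g=\infty$ when $g$ is outside the range of $M$. With this convention and $\tau>0$, the inequality $g^\top M^\dagger g\le\tau$ is equivalent to $gg^\top\preceq\tau M$.

The oracle frontier of Zuo and Qin (2025) is
$$
F_{v,r}(\eta)=\min_{q:\ \sum_Sq_Sd_S\le\eta}\ \max_{(A,A')\in\mathcal K}(g_A-g_{A'})^\top M(q)^\dagger(g_A-g_{A'}).
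$$
They call an instance *costly* if this value is infinite at zero and finite at some positive budget. Their Theorem 2 shows that $\eta F_{v,r}(\eta)$ then converges to a constant $L_{v,r}\in(0,\infty)$ as $\eta\downarrow0$.

### 3.2. A Design Supported on the Targets

**Theorem 1 (Design bound).** *Let $\Lambda=3\cdot10^4\,\nu_b$. For every $v\in(0,b]^N$ and $r\in[0,1]^N$, there is an allocation $q$ supported on $\mathcal A$ such that*
$$
\max_{A\in\mathcal A}g_A^\top M(q)^\dagger g_A\le\Lambda .
$$

*Proof.* See Appendix B. ∎

The proof must overcome two difficulties. An offer with few no-purchases mainly reveals ratios among its own products, so errors can accumulate when offers are linked. A target can also draw small shares from many groups at many attraction scales. In the dual problem, we confine the first effect to a subspace of dimension at most $17\nu_b$. A change of density controls the second without a logarithmic loss.

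### 3.3. A Matching Instance

For $G\subseteq[N]$ and $x\in(0,1/2]$, let $v^{G,x}$ be obtained from $v$ by multiplying the attractions in $G$ by $1-x$.

**Lemma 1 (Hard instance).** *There are $v\in[1/K,b]^N$, $r\in\{0,1/4,1\}^N$, an integer $m\ge\nu_b/1026$, disjoint groups $G_1,\dots,G_m$, and comparisons $k_1,\dots,k_m\in\mathcal K$ such that*
$$
d_S\ge\frac14\sum_{i=1}^mp_v(G_i\mid S)\qquad\text{for all }S\in\mathcal S, \tag{3}
$$
$$
\bigl|\Delta_{k_i}(v^{G_i,x})-\Delta_{k_i}(v)\bigr|\ge\frac{x}{64}\qquad\text{for all }i\text{ and }x\in(0,1/2]. \tag{4}
$$

*Proof.* See Appendix D.2. ∎

**Theorem 2 (Worst-case oracle frontier).** *For every $\eta\in(0,1]$,*
$$
c\,\nu_b\le\sup_{v,r}\ \eta F_{v,r}(\eta)\le C\,\nu_b .
$$
*The same bounds hold for the supremum of $L_{v,r}$ over costly instances.*

*Proof.* Give weight $\eta$ to the allocation of Theorem 1 and weight $1-\eta$ to a revenue maximizer. The cost is at most $\eta$, and every contrast has variance constant at most $4\Lambda/\eta$.

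For the lower bound, take the instance of Lemma 1 and any $q$ with cost at most $\eta$. By (3), some $i$ has $\sum_Sq_Sp_v(G_i\mid S)\le4\eta/m$. Let $z$ be the indicator vector of $G_i$, so that $z^\top M(q)z\le4\eta/m$ by (2). Letting $x\downarrow0$ in (4) shows that the gradient $g$ of $\Delta_{k_i}$ satisfies $|g^\top z|\ge1/64$. Hence $g^\top M(q)^\dagger g\ge m/(2^{14}\eta)$. This holds for all $\eta>0$, so the instance is costly. Taking $\eta\downarrow0$ gives the bounds on $L_{v,r}$. ∎

The upper bound offers only the targets and one revenue maximizer. Zuo and Qin (2025) show that other offers can improve precision at particular instances. By Theorem 2, such offers lower the worst-case coefficient by at most a universal factor.

## 4. Learning and Implementing the Design

The allocation in Theorem 1 depends on the unknown attractions. Algorithm 1 learns it from a singleton pilot and then applies a one-step correction (van der Vaart 1998, Chapter 5). As in the overlay of Zuo and Qin (2025), a base policy with its own history serves all other customers. Let $B_T$ bound its expected regret, uniformly over $v\in(0,b]^N$ and runs of at most $T$ rounds.

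**Algorithm 1 (Pilot-selected target design).** *Input:* planned traffic $n\le T$.

1. Set $n_0=\lfloor n/(2N)\rfloor$, $n_1=\lceil n/2\rceil$, and $\alpha=2(1+b)^4\log(2Nn)/n_0$.
2. Offer each singleton $n_0$ times. Let $\tilde v_j$ be the empirical purchase odds of product $j$, projected onto $[\alpha,b]$. A tilde marks quantities evaluated at $\tilde v$.
3. Choose $q$ supported on $\mathcal A$ to minimize $\max_{A\in\mathcal A}\tilde g_A^\top\tilde M(q)^\dagger\tilde g_A$. Put $h^A=\tilde M(q)^\dagger\tilde g_A$ and $h^A_0=0$.
4. Make $n_1$ offers drawn independently from $q$. Summing over these rounds, let $\widehat R(A)$ be the projection onto $[0,1]$ of
$$
R_{\tilde v}(A)+\frac1{n_1}\sum_t\bigl\{h^A_{Y_t}-\tilde{\mathbb E}_{S_t}h^A_Y\bigr\}. \tag{5}
$$
5. Run the base policy on the remaining rounds. Report $\widehat\Delta_{(A,A')}=\widehat R(A)-\widehat R(A')$.

Step 3 is a semidefinite program of size polynomial in $N$ and $|\mathcal A|$. The algorithm does not need to compute $\nu_b$.

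**Theorem 3 (Regret and precision under unknown demand).** *Suppose $\sqrt n\ge3072\,b^4NK\log(2n)$. For every $r\in[0,1]^N$, Algorithm 1 satisfies*
$$
\mathcal R_T\le n+B_T,\qquad \mathcal E_T\le C\sqrt{\nu_b/n}.
$$

*Proof.* See Appendix C. ∎

No positive lower bound on the attractions is required. For $b=1$ and $T\ge2$, the MNL-UCB policy of Agrawal et al. (2019) gives $B_T\le C\{\sqrt{NT\log T}+N\log^2T\}$ on any downward-closed family; see also Zuo and Qin (2025, Theorem 5).

## 5. Minimax Sharpness and the Value of Adaptivity

### 5.1. Lower Bound and Frontier

**Theorem 4 (Lower bound for all policies).** *There is $r\in\{0,1/4,1\}^N$ such that, for every horizon, adaptive policy, and estimator,*
$$
\mathcal E_T^2\,(\nu_b+\mathcal R_T)\ge c\,\nu_b .
$$

*Proof.* See Appendix D.3. ∎

The estimator may use all $T$ observations. The proof uses only attractions in $[1/(2K),b]$, so it also applies to any attraction box containing this range.

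**Corollary 1 (Minimax frontier).** *There is a universal $C_1$ such that, if $T\ge2$ and*
$$
\max\{2B_T,\ C_1(b^4NK\log T)^2\}\le D\le T,
$$
*then*
$$
c\sqrt{\frac{\nu_b}{D}}\ \le\ \sup_{r\in[0,1]^N}\ \inf\{\mathcal E_T:\mathcal R_T\le D\}\ \le\ C\sqrt{\frac{\nu_b}{D}},
$$
*where the infimum is over all policies and estimators.*

*Proof.* Apply Theorem 3 with $n=\lfloor D/2\rfloor$. For the lower bound, apply Theorem 4 and use $\nu_b\le N\le D$. ∎

Thus error $\varepsilon$ costs order $\nu_b/\varepsilon^2$ throughout this range.

### 5.2. Fixed Schedules

A *fixed schedule* chooses its planned offers, possibly at random, independently of customer choices. Its estimator uses only the planned observations, and any policy may serve the other rounds. The balanced singleton overlay of Zuo and Qin (2025) and a direct test of the targets are both fixed schedules.

**Theorem 5 (Exponential cost of a fixed schedule).** *Consider the factorial family with $N\ge7$ and $b=1$. There is a revenue vector for which every fixed schedule satisfies*
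$$
\mathcal E_T^2\,(N+\mathcal R_T)\ge c\,N .
$$

*Proof.* See Appendix D.4. ∎

On the same family, Corollary 1 gives a coefficient of order $\log N$. The gap comes from substitution. An offer reveals little about a product when attractive competitors appear beside it, and a fixed schedule cannot know which competitors to leave out. The factor $N$ in the singleton guarantee therefore cannot be reduced here by a better fixed schedule, although one pilot reduces it exponentially.

### 5.3. Unrestricted Attractions

As $b$ grows, Proposition 1 places $\nu_b$ between $\ell$ and $2\ell$. If unions of targets can be displayed, a simple procedure attains this order. It uses Luce's (1959) choice axiom and extends the successive sampling of a ranking (Plackett 1975).

Fix $n\ge1$, and call a target *active* until it has recorded $n$ choices. In each round, offer the union of the active targets. Every active target $A$ with $Y_t\in A\cup\{0\}$ records the choice.

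**Theorem 6 (Exact simulation of a direct test).** *Suppose $\bigcup_{A\in\mathcal A}A\in\mathcal S$. For every $v\in(0,\infty)^N$, the procedure stops within $n\ell$ rounds on every sample path. For each $A\in\mathcal A$, the $n$ recorded choices are independent with law $p_v(\cdot\mid A)$.*

*Proof.* Every round is recorded by some target, so the procedure stops. While $A$ is active, the offer contains $A$. Given the past and the event $Y_t\in A\cup\{0\}$, the choice therefore has law $p_v(\cdot\mid A)$. This proves the distributional claim.

Order the targets by nonincreasing finishing time. Call a target a *leader* if it contains a product absent from all earlier targets. There are at most $\ell$ leaders, and the first target is one of them. In round $t$, consider the first target $A$ in this order with $Y_t\in A\cup\{0\}$. It is a leader. It finishes no earlier than any target that records $Y_t$, so it is active and records $Y_t$ too. Each leader records $n$ choices, which proves the bound. ∎

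Sample means of the recorded revenues have variance at most $1/(4n)$. Hence $T\ge\ell$ customers give mean absolute contrast error at most $\sqrt{2\ell/T}$. Theorem 4, with $b=2^{\ell-1}$ and $\mathcal R_T\le T$, shows that this order is minimax over unrestricted attractions for every $T\ge\ell$. For the factorial family, $n\log_2(N+1)$ customers supply $n$ observations for each of the $N$ targets.

## 6. Conclusion

The worst-case revenue cost of comparing assortments with a control is determined by their majority number. This parameter gives the order of both the largest oracle coefficient and the minimax frontier under unknown demand. It can be logarithmic in the numbers of products and targets, and reaching it can require an adaptive experiment.

The characterization is a worst case over revenues and attractions, so particular instances can be much cheaper. It assumes correctly specified MNL demand. We have not optimized the constants or the pilot requirement in Theorem 3. For comparison sets without a common control, the upper bounds remain valid, but we do not claim that they are tight.

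# Electronic Companion

Appendix A develops the combinatorial facts. Appendix B proves the design bound, Appendix C analyzes Algorithm 1, and Appendix D proves the lower bounds. We write $\nu=\nu_b$.

## A. Properties of the Majority Number

### A.1. Proof of Proposition 1

A unit weight on one product of a target gives $\nu\ge1$. The groups in (1) are nonempty and disjoint, and a target cannot contain two disjoint strict majorities. Thus $\nu\le\min\{N,|\mathcal A|\}$.

Given (1), order the $A_i$ by nondecreasing $w(A_i)$. For each product $j$ in their union, let $i(j)$ be the first index with $j\in A_{i(j)}$. The targets with these indices form a chain. Since the groups are disjoint,
$$
\frac m2\le\sum_i\sum_{j\in G_i}\frac{w_j}{1+w(A_i)}\le\sum_j\frac{w_j}{1+w(A_{i(j)})}\le\ell .
$$

Now take a chain $A_1,\dots,A_\ell$ with new products $j_1,\dots,j_\ell$. Set $w_{j_i}=2^{i-1}$ and all other weights to zero. Then $w(A_i\setminus\{j_i\})\le2^{i-1}-1$, so (1) holds with $G_i=\{j_i\}$. The incidence submatrix on these targets and products is triangular with unit diagonal, which gives the rank bound. ∎

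### A.2. The Entries of Table 1

Suppose each of $m$ targets has a product absent from the other $m-1$. Unit weights on these *private* products show that $m\le\nu$. This settles the singletons.

For the removal family, fix $s+1$ products and remove all but one of them in each of the $s+1$ possible ways. The resulting targets have private products. A chain starts with at least $K-s$ products, so $\ell\le s+1$.

For the factorial family, the targets indexed by the standard basis have the basis vectors as private products. The incidence matrix has rank $J$ over $\mathbb F_2$.

For prefixes, order the targets in (1) by inclusion. Then $w(G_i)\ge1+\sum_{i'<i}w(G_{i'})$, which gives $2^m-1\le K$. Unit weights with $A_i=[2^i-1]$ and $G_i=A_i\setminus[2^{i-1}-1]$ attain this bound.

### A.3. Counting Groups with Small Shares

**Lemma EC.1.** *Let $u\in[0,b]^N$, $\beta\in(0,1]$, and let $s\ge0$ be an integer. Suppose targets $A_1,\dots,A_m$ contain pairwise disjoint groups $G_i\subseteq A_i$ with*
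$$
u(G_i)\ge\max\{\beta\,u(A_i),\,2^{-s}\}.
$$
*Then $m\le(8+2s)\nu/\beta$.*

*Proof.* First consider the groups with $u(G_i)\ge1$. Within each, lay out consecutive half-open intervals of lengths $u_j$. Round $u_j$ to the number of points of a uniformly shifted copy of $\mathbb Z$ in its interval. The rounded weight has mean $u_j$ and is at most $b$. The rounded group total is at least $\lfloor u(G_i)\rfloor>u(G_i)/2$.

Retain each of these groups with probability $\beta/4$, using independent coins and shifts. Let $w$ equal the rounded weights on retained groups and zero elsewhere. Then
$$
\mathbb E\,w(A_i\setminus G_i)\le\beta u(A_i)/4\le u(G_i)/4 .
$$
By Markov's inequality, $w(A_i\setminus G_i)\le u(G_i)/2$ with probability at least $1/2$. This event is independent of the retention of $G_i$. Thus (1) holds for index $i$ with probability at least $\beta/8$. It never holds for more than $\nu$ indices, so there are at most $8\nu/\beta$ such groups.

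Next fix $a\in\{1,\dots,s\}$ and consider the groups with $2^{-a}\le u(G_i)<2^{1-a}$. Among their targets, choose an inclusion-minimal subfamily with the same union. Its members have private products, so it has at most $\nu$ members. Each has weight at most $2^{1-a}/\beta$. The union contains all the disjoint groups under consideration, so their number is at most $2\nu/\beta$. Summing over $a$ completes the proof. ∎

## B. Proof of the Design Bound

### B.1. A Change of Density

**Lemma EC.2.** *Let $(\kappa_{Aj})$ be a finite nonnegative matrix with row sums at most one, and write $\kappa_A(G)=\sum_{j\in G}\kappa_{Aj}$. Let $Q$ be the maximum of $\sum_A\kappa_A(G_A)^{3/2}$ over pairwise disjoint column sets $(G_A)$. There is $f\ge0$ such that*
$$
\sum_jf_j\le Q,\qquad \sum_j\kappa_{Aj}^2/f_j\le4\quad\text{for every }A,
$$
*where $0/0=0$.*

*Proof.* The function $\sum_j\max_Aa_A\kappa_{Aj}-\sum_Aa_A^3$ is continuous on $a\ge0$ and tends to $-\infty$ at infinity. Let $a$ maximize it, and put $f_j=\max_Aa_A\kappa_{Aj}$ and $\Sigma=\sum_jf_j$. Comparison with the zero vector gives $\sum_Aa_A^3\le\Sigma$.

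Assign each column to a row attaining its maximum, and call the resulting sets $G_A$. Hölder's inequality gives
$$
\Sigma=\sum_Aa_A\kappa_A(G_A)\le\Sigma^{1/3}Q^{2/3},
$$
so $\Sigma\le Q$.

For $x>0$, replacing $a_A$ by $\max\{a_A,x\}$ cannot increase the objective. Together with the row-sum bound, this yields
$$
\sum_j(x\kappa_{Aj}-f_j)_+\le\min\{x^3,x\}.
$$
Multiply by $x^{-3}$ and integrate over $(0,\infty)$. The left side becomes $\sum_j\kappa_{Aj}^2/(2f_j)$ and the right side becomes $2$. ∎

### B.2. Proof of Theorem 1

**Duality.** We need $q$ on $\mathcal A$ with $g_Ag_A^\top\preceq\Lambda M(q)$ for every target $A$. Apply the minimax theorem to $\sum_A\langle Z_A,\Lambda M(q)-g_Ag_A^\top\rangle$, where $Z_A\succeq0$ and $\sum_A\operatorname{tr}Z_A=1$. It suffices to prove, for all such matrices, that
$$
\sum_Ag_A^\top Z_Ag_A\le\Lambda\max_{S\in\mathcal A}\sum_A\langle Z_A,\mathcal I_S\rangle .
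$$
Put $z_A=Z_Ag_A/(g_A^\top Z_Ag_A)^{1/2}$, or $z_A=0$ if the denominator vanishes. Then $z_Az_A^\top\preceq Z_A$ and $(g_A^\top z_A)^2=g_A^\top Z_Ag_A$. By homogeneity, it is enough to show that arbitrary vectors $(z_A)$ satisfy
$$
\max_{S\in\mathcal A}\sum_Az_A^\top\mathcal I_Sz_A\le1
\quad\Longrightarrow\quad
\sum_A(g_A^\top z_A)^2\le\Lambda. \tag{EC.1}
$$

Represent product $j$ by the point $z(j)=(z_{A,j})_{A\in\mathcal A}\in\mathbb R^{\mathcal A}$, with $z(0)=0$. Let $\mu_S=\mathbb E_Sz(Y)$. By (2), the hypothesis of (EC.1) says that
$$
\mathbb E_S\|z(Y)-\mu_S\|^2\le1,\qquad S\in\mathcal A. \tag{EC.2}
$$

**The centers lie near a small subspace.** Choose a maximal collection of targets whose centers $\mu_S$ are more than $3$ apart. The closed balls of radius $\sqrt2$ about these centers are disjoint. By (EC.2) and Markov's inequality, each ball contains $z(Y)$ with probability at least $1/2$ under its own target.

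At most one ball contains the origin. For each other chosen target $S$, let $G_S$ consist of the products in $S$ whose points lie in its ball. These groups are disjoint and satisfy $2v(G_S)\ge1+v(S)$. Hence $v(G_S)\ge\max\{v(S)/2,1\}$, and Lemma EC.1 bounds their number by $16\nu$.

Let $\Pi$ be the orthogonal projection onto the span of all chosen centers. Its rank is at most $17\nu$. Put $y(j)=(I-\Pi)z(j)$, with coordinates $y_A(j)$. By maximality, every center is within distance $3$ of the span. Therefore
$$
\mathbb E_A\|y(Y)\|^2\le10,\qquad A\in\mathcal A. \tag{EC.3}
$$

Let $e_A$ be a coordinate vector of $\mathbb R^{\mathcal A}$. Then $z_{A,j}=\langle\Pi e_A,z(j)\rangle+y_A(j)$. Since $r_Y\in[0,1]$, equations (2) and (EC.2) give
$$
|g_A^\top z_A|\le\tfrac12\|\Pi e_A\|+\mathbb E_A|y_A(Y)|.
$$
As $\sum_A\|\Pi e_A\|^2=\operatorname{rank}\Pi$, we obtain
$$
\sum_A(g_A^\top z_A)^2\le\frac{17}2\nu+2\sum_A\bigl(\mathbb E_A|y_A(Y)|\bigr)^2. \tag{EC.4}
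$$

**The residual term.** Set $\rho_j=\|y(j)\|/\sqrt{10}$. Define $\kappa_{Aj}=p_v(j\mid A)\rho_j$ for $j\in A$, and zero otherwise. By (EC.3), $\sum_j\kappa_{Aj}\rho_j\le1$. Jensen's inequality then gives $\sum_j\kappa_{Aj}\le1$.

Take $f$ and $Q$ from Lemma EC.2, and omit products with $y(j)=0$ from the following sums. Since $y(0)=0$, Cauchy–Schwarz gives
$$
\bigl(\mathbb E_A|y_A(Y)|\bigr)^2
=10\Bigl(\sum_j\kappa_{Aj}\frac{|y_A(j)|}{\|y(j)\|}\Bigr)^2
\le40\sum_jf_j\frac{y_A(j)^2}{\|y(j)\|^2}.
$$
Summing over $A$ yields
$$
\sum_A\bigl(\mathbb E_A|y_A(Y)|\bigr)^2\le40Q. \tag{EC.5}
$$

**Bounding $Q$.** Fix disjoint groups $(G_A)$. We may assume $G_A\subseteq A$. For an integer $s\ge1$, put $\beta=2^{-s}$ and
$$
u_j=\tfrac\beta2\,v_j\rho_j\,\mathbf 1\{\rho_j\le2/\beta\}\in[0,b].
$$
Every target has $u(A)\le\beta W_A/2$. Products with $\rho_j>2/\beta$ contribute at most $\beta/2$ to any row sum of $\kappa$. Consequently, $\kappa_A(G_A)\ge\beta$ implies
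$$
u(G_A)\ge\frac{\beta^2W_A}4\ge\max\Bigl\{\frac\beta2\,u(A),\ 2^{-(2s+2)}\Bigr\}.
$$
By Lemma EC.1, at most $(12+4s)2^{s+1}\nu$ targets have $\kappa_A(G_A)\ge2^{-s}$. Grouping the values $\kappa_A(G_A)$ into the intervals $(2^{-s},2^{1-s}]$ gives
$$
Q\le2^{5/2}\,\nu\sum_{s\ge1}(12+4s)2^{-s/2}\le351\,\nu .
$$
By (EC.4) and (EC.5), the sum in (EC.1) is at most $(8.5+80\cdot351)\nu<\Lambda$. ∎

## C. Proof of Theorem 3

The experiment uses at most $n$ rounds, each costing at most one. This proves the regret bound.

**Pilot accuracy.** Put $\xi=12K\alpha$. The sample-size condition implies $n\ge\max\{16,2N\}$. Thus $n_0\ge n/(4N)$ and $\log(2Nn)\le2\log(2n)$, so
$$
\xi\le3072\,b^4NK\log(2n)/n\le n^{-1/2}\le1/4 .
$$

Let $p_j=v_j/(1+v_j)\le v_j$, let $\hat p_j$ be its pilot frequency, and put $\lambda=\log(2Nn)$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
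$$
|\hat p_j-p_j|\le\sqrt{2v_j\lambda/n_0}+\lambda/n_0\qquad\text{for all }j.
$$
Condition on such a pilot. The map $p\mapsto\min\{b,p/(1-p)\}$ is $(1+b)^2$-Lipschitz. Raising an estimate to $\alpha$ either reduces its error or leaves an error of at most $\alpha$. Hence $|\tilde v_j-v_j|\le\sqrt{\alpha v_j}+\alpha$. Since $\tilde v_j\ge\alpha$, it follows that
$$
v_j\le2\tilde v_j+3\alpha\le5\tilde v_j,\qquad (v_j-\tilde v_j)^2\le12\alpha\tilde v_j .
$$

**Linearization.** Set $\delta_j=v_j/\tilde v_j-1$ and $\delta_0=0$. Every $S\in\mathcal A$ has at most $K$ products, so $\tilde{\mathbb E}_S\delta_Y^2\le\xi$. In particular, $\bar\delta_S=\tilde{\mathbb E}_S\delta_Y$ satisfies $|\bar\delta_S|\le\sqrt\xi\le1/2$. The MNL formula gives
$$
\frac{p_v(j\mid S)}{p_{\tilde v}(j\mid S)}=\frac{1+\delta_j}{1+\bar\delta_S}\le10. \tag{EC.6}
$$
For any function $\phi$ of the choice, the equality in (EC.6) shows that $\mathbb E_S\phi-\tilde{\mathbb E}_S\phi=\widetilde{\operatorname{Cov}}_S(\phi,\delta_Y)/(1+\bar\delta_S)$. Therefore
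$$
\bigl|\mathbb E_S\phi-\tilde{\mathbb E}_S\phi-\widetilde{\operatorname{Cov}}_S(\phi,\delta_Y)\bigr|
\le2\xi\,\bigl(\widetilde{\operatorname{Var}}_S\phi\bigr)^{1/2}. \tag{EC.7}
$$

**Bias and variance.** Theorem 1, applied at $\tilde v$, gives $\tilde M(q)h^A=\tilde g_A$ and $(h^A)^\top\tilde M(q)h^A\le\Lambda$. Apply (EC.7) to $\phi=h_Y^A$ and average over $S\sim q$. The conditional mean of (5) is then within $2\xi\sqrt\Lambda$ of $R_{\tilde v}(A)+\tilde g_A^\top\delta$. Applying (EC.7) to $\phi=r_Y$ and $S=A$ shows that $R_v(A)$ is within $\xi$ of the same number. The squared bias is therefore at most $9\xi^2\Lambda\le9\Lambda/n$.

The summands in (5) are conditionally independent. By (EC.6), each has second moment at most $10\Lambda$. The conditional variance of (5) is thus at most $20\Lambda/n$.

Projection onto $[0,1]$ cannot increase the error, and it bounds the error by one when the pilot event fails. Hence
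$$
\mathbb E_v\{\widehat R(A)-R_v(A)\}^2\le(29\Lambda+1)/n\le30\Lambda/n .
$$
The triangle inequality gives $\mathcal E_T\le2\sqrt{30\Lambda/n}$. ∎

## D. Proofs of the Lower Bounds

### D.1. Cost, Sensitivity, and Testing

For any feasible $S$,
$$
W_Sd_S=R^\star+\sum_{j\in S}v_j(R^\star-r_j).
$$
This expression is nonnegative for the feasible subset $\{j\in S:r_j>R^\star\}$. Subtracting it gives
$$
d_S\ge\sum_{j\in S}p_v(j\mid S)(R^\star-r_j)_+. \tag{EC.8}
$$

Define $\sigma(G,S)=\sum_{j\in G\cap S}p_v(j\mid S)\{r_j-R_v(S)\}$. Then $|\sigma(G,S)|\le p_v(G\mid S)$, and direct calculation gives
$$
R_{v^{G,x}}(S)-R_v(S)=-\frac{x\,\sigma(G,S)}{1-x\,p_v(G\mid S)}. \tag{EC.9}
$$

**Lemma EC.3.** *Let $x\in(0,1/2]$ and $v'=v^{G,x}$. Suppose a possibly adaptive experiment satisfies $\mathbb E_v\sum_tp_v(G\mid S_t)\le x^{-2}$. Any estimator of $\Delta_k$ based on this experiment has mean absolute error at least $|\Delta_k(v)-\Delta_k(v')|/7$ at one of $v$ and $v'$.*

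*Proof.* With $p=p_v(G\mid S)$, the Kullback–Leibler divergence for one offer is
$$
\log(1-xp)-p\log(1-x)\le-xp+p(x+x^2)=px^2 .
$$
By the chain rule, the divergence between the two data laws is at most one. Pinsker's inequality bounds their total variation distance by $1/\sqrt2$. Integrating the triangle inequality against the minimum of the two laws shows that the two errors sum to at least $(1-1/\sqrt2)|\Delta_k(v)-\Delta_k(v')|$. Finally, $1-1/\sqrt2>2/7$. ∎

### D.2. Proof of Lemma 1

First suppose $\nu\ge1026$. Fix $\nu$ targets and groups as in Definition 1, and choose $w$ of minimum total weight subject to (1). Then
$$
w(G_i)=1+w(A_i\setminus G_i)=:\omega_i\qquad\text{for every }i.
$$
Otherwise, lowering one positive weight in $G_i$ by one would preserve all the inequalities.

Choose any product $j_0$, and discard the group containing it, if there is one. Set $v_{j_0}=\max\{w_{j_0},1\}$ and $v_j=\max\{w_j,1/K\}$ for $j\ne j_0$. For a remaining group,
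$$
v(G_i)\in[\omega_i,\omega_i+1],\qquad 1+v(A_i\setminus G_i)\in[\omega_i,\omega_i+2].
$$
Thus $p_i=p_v(G_i\mid A_i)$ lies in $[1/4,2/3]$, and $p_i(1-p_i)\ge3/16$.

Set $r_{j_0}=1$. Give all products in each remaining group a common revenue $\gamma_i$, drawn independently and uniformly from $\{0,1/4\}$. Give the other products revenue zero. Then
$$
\sigma(G_i,A_i)=p_i(1-p_i)(\gamma_i-\bar r_i),
$$
where $\bar r_i$ is the mean revenue under $A_i$ conditional on a choice outside $G_i$. This mean does not depend on $\gamma_i$. Hence $|\sigma(G_i,A_i)|\ge3/128$ with probability at least $1/2$. Fix revenues for which this holds for at least $(\nu-1)/2$ groups, and keep those groups.

Now discard the groups with $p_v(G_i\mid A_0)>1/256$. By disjointness there are at most $256$ of them, so at least $\nu/4$ groups survive. Each survivor has $A_i\ne A_0$ because $p_i\ge1/4$. For $k_i=(A_i,A_0)$, equation (EC.9) bounds the change in the contrast from below by
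$$
\frac{3x}{128}-\frac{2x}{256}=\frac x{64}.
$$
This proves (4). Offering $\{j_0\}$ shows that $R^\star\ge1/2$, while all products in the groups have revenue at most $1/4$. Thus (EC.8) proves (3).

If $\nu<1026$, one group suffices. Choose a target $A\ne A_0$, a product $j$ in exactly one of $A$ and $A_0$, and any $j_0\ne j$. Take $w=e_j$ and $G_1=\{j\}$, and let $A_1$ be whichever of the two targets contains $j$. Define $v$ as above, with $r_{j_0}=1$ and zero revenue for products other than $j$ and $j_0$. One of the values $r_j\in\{0,1/4\}$ gives $|\sigma(G_1,A_1)|\ge3/128$. The other target is unaffected by the perturbation, so (3) and (4) hold with $k_1=(A,A_0)$. ∎

### D.3. Proof of Theorem 4

Use the instance of Lemma 1. Summing (3) over the rounds shows that some $i$ satisfies
$$
\mathbb E_v\sum_{t=1}^Tp_v(G_i\mid S_t)\le4\mathcal R_T/m .
$$
Apply Lemma EC.3 with $x=\frac12\sqrt{m/(m+\mathcal R_T)}$. By (4), $\mathcal E_T\ge x/448$. The theorem follows because $m\ge\nu/1026$. ∎

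### D.4. Proof of Theorem 5

Fix $j_0\in A_0$. Set $r_{j_0}=1$ and every other revenue to $1/4$. Let $n_S$ be the expected number of planned offers of $S$. It does not depend on the attractions.

When all attractions equal one, $R^\star\ge1/2$. Any $S\not\subseteq\{j_0\}$ then sells a product other than $j_0$ with probability at least $1/3$. By (EC.8),
$$
\sum_{S\not\subseteq\{j_0\}}n_S\le12\,\mathcal R_T. \tag{EC.10}
$$

Draw $j$ uniformly from the $K-1$ products outside $A_0$. Then draw $A$ uniformly from the targets containing $j$. Give the products in $A\setminus\{j\}$ attraction $1/K$, and give all others attraction one. For any $S\ni j$, this instance has
$$
p_v(j\mid S)\le\frac1{2+|S\setminus A|}.
$$

Condition on $j$. Every other product lies outside $A$ with probability $1/2$. For two such products, these events are independent unless their labels sum to $j$, in which case they are complementary. If $S\ni j$ and $s=|S|-1\ge1$, then $|S\setminus A|$ has mean $s/2$ and variance at most $s/4$. Chebyshev's inequality gives $\Pr(|S\setminus A|\le s/4\mid j)\le4/s$. Therefore
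$$
\mathbb E\bigl[p_v(j\mid S)\,\big|\,j\bigr]\le\frac2s+\frac4s\le\frac{12}{|S|}.
$$
The final bound also holds for $S=\{j\}$.

Averaging over $j$ gives $\mathbb E\,p_v(\{j\}\mid S)\le12/(K-1)$ for every $S$. Offers contained in $\{j_0\}$ contribute zero. By (EC.10) and $K-1\ge3N/7$, some pair $(j,A)$ satisfies
$$
\sum_Sn_S\,p_v(\{j\}\mid S)\le336\,\mathcal R_T/N .
$$

At this instance, $W_A\le3$. Since $K\ge4$,
$$
W_A\{r_j-R_v(A)\}\ge\frac14-\frac3{4K}\ge\frac1{16}.
$$
Thus $\sigma(\{j\},A)\ge1/144$, while the revenue of $A_0$ does not depend on $v_j$. Apply Lemma EC.3 to the planned rounds with $G=\{j\}$, $k=(A,A_0)$, and $x=\frac1{19}\sqrt{N/(N+\mathcal R_T)}$. By (EC.9), $\mathcal E_T\ge x/1008$, which proves the theorem. ∎
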